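# Uncapacitated Hub Location with Metric Inter-hub Costs and Arbitrary Access Costs: Tight Integrality Gap, a Rounding Algorithm and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple allocation uncapacitated hub location problem is studied when the costs between hubs are symmetric and satisfy the triangle inequality, while the collection and distribution costs are arbitrary nonnegative numbers. With at most $n$ points and $n$ candidate hubs, the worst-case integrality gap of the four-index formulation is proved to be $\Theta(\log^3 n)$. The upper bound comes from a randomized polynomial-time rounding algorithm. The lower bound holds with all hubs on a line, even after adding every clique facet of the strengthened formulation of Marín (2005).

No tractable relaxation is much better. Unless NP has randomized quasi-polynomial algorithms, the optimal value cannot be estimated in polynomial time within a factor $\log^{3-\varepsilon}n$, again with all hubs on a line. These lower bounds use inter-hub distances whose ratios are quasi-polynomial. If the ratios are at most $n^{12}$, the same results hold with exponent 2 in place of 3.

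**Key words:** Approximation algorithms, Clique facets, Hardness of approximation, Hub location, Integrality gap.

## 0. Introduction

In a hub network, traffic is collected at a first hub, transferred to a second one and distributed from there. The designer must balance the cost of opening hubs against the cost of these three legs. Exact methods for this problem depend on lower bounds, and much of the literature is a search for better ones.

Campbell (1994) introduced a formulation with one variable per route. Hamacher et al. (2004) and Marín et al. (2006) tightened it by polyhedral arguments. Marín (2005) considered arbitrary collection and distribution costs, and exploited the triangle inequality between hubs alone. He showed that the routes leaving an origin, or reaching a destination, can be taken to form a tree, and derived clique facets from this property. Further clique inequalities for four-index models were given by Landete and Peiró (2024). This work leaves a basic question open: how good a bound does the triangle inequality between hubs make possible?

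Worst-case results are known for neighboring models. If all three legs are measured in one metric, with a discount between hubs, constant approximation factors were obtained by Benedito and Pedrosa (2019) and Jost (2023). If transfers are free, the problem is a non-metric plant location problem, whose approximability is logarithmic (Hochbaum, 1982; Feige, 1998). If arbitrary pairs of facilities may be required, one obtains the set cover with pairs problem of Hassin and Segev (2005), for which Johnson et al. (2016) proved hardness beyond every polylogarithmic factor. Jaehn and Jost (2025) studied hub covering problems. For metric transfers and arbitrary access costs, we know of no earlier polylogarithmic guarantee and no earlier hardness beyond that of set cover.

In this paper the question is answered for symmetric inter-hub costs. Let $\Delta$ be an upper bound on the ratio between the largest and the smallest positive inter-hub cost. With at most $n$ points and $n$ candidate hubs, and for every $\Delta\geqslant n^{12}$, the worst-case integrality gap is
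$$\Theta\big(\log n\cdot\min\{\log\Delta,\ \log^2 n\}\big),$$
with or without the clique facets. A randomized algorithm attains this factor. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time bound improves the exponent 3 for unrestricted $\Delta$, or the exponent 2 for $\Delta=n^{12}$. Under that assumption the problem is therefore harder than plant location, and the standard relaxation is nearly the best tractable one in the worst case. The lower bounds use non-metric access costs, and make no claim about instances in which all costs come from one metric.

Several known ideas are used. The algorithm combines the tree embedding of Fakcharoenphol et al. (2004), the filtering of Lin and Vitter (1992), and correlated sampling in the spirit of Garg et al. (2000). Demands between two sets of vertices were treated by related methods in Alon et al. (2006) and Chekuri et al. (2011). The lower bounds use a range of incompatible densities, as Demaine et al. (2008) did for unique coverage, and a list-agreement argument of the kind in Feige (1998). Halperin and Krauthgamer (2003) proved polylogarithmic hardness on trees for the group Steiner problem. The main new step here is Lemma 3, which shows that the losses due to different densities and to different distance scales multiply.

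Section 1 describes the model and two relaxations. Section 2 gives the rounding algorithm. Section 3 develops a construction that yields the integrality gap in Section 4 and the hardness results in Section 5. Conclusions are drawn in Section 6.

## 1. The Model

Let $N=\{1,\dots,n\}$ be a set of points and $M=\{1,\dots,q\}$ a set of candidate hubs, with $n,q\geqslant2$. Opening hub $k$ costs $F_k$. An amount $W_{ij}$ must travel from $i\in N$ to $j\in N$ along a *route* $(k,m)$ of open hubs, where $k=m$ is allowed. The unit cost of this route is
$$C_{ijkm}=b_{ik}+c_{km}+d_{mj}.$$
All data are nonnegative rationals, $c_{kk}=0$, and $c$ satisfies the triangle inequality. The minimum total of fixed and transportation costs is denoted by OPT. This is the problem that Marín (2005) calls the Uncapacitated Euclidean Hub Location Problem.

Except in Section 5.3, $c$ is also assumed to be symmetric. Nothing further is assumed about the *access costs* $b$ and $d$. The *spread* is the largest value of $c$ divided by its smallest positive value, or 1 if $c=0$. Logarithms are to base 2.

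### 1.1. THE FOUR-INDEX RELAXATION

The linear relaxation of the formulation of Hamacher et al. (2004) and Marín et al. (2006) is
$$\text{(LP)}\qquad \min\ \sum_kF_ky_k+\sum_{i,j,k,m}W_{ij}C_{ijkm}x_{ijkm}$$
subject to $x\geqslant0$, $0\leqslant y\leqslant1$ and
$$\sum_{k,m}x_{ijkm}=1\qquad\forall i,j,\tag{1}$$
$$\sum_m x_{ijkm}+\sum_{m\neq k}x_{ijmk}\leqslant y_k\qquad\forall i,j,k.\tag{2}$$
Its value is written $v(\mathrm{LP})$, and its *integrality gap* is $\mathrm{OPT}/v(\mathrm{LP})$. For $A\subseteq M$, put $y(A)=\sum_{k\in A}y_k$.

### 1.2. THE STRENGTHENED RELAXATION

Put $y'_k=1-y_k$. The set packing polytope $P^{nq}$ of Marín (2005) is the convex hull of the binary vectors $(x,y')$ that satisfy
$$\sum_{k,m}x_{ijkm}\leqslant1,\qquad x_{ijkm}+y'_k\leqslant1,\qquad x_{ijkm}+y'_m\leqslant1$$
and the tree constraints
$$x_{ijkm}+x_{ij'k'm}\leqslant1,\qquad x_{ijkm}+x_{ij'k'k}\leqslant1\qquad(k'\neq k),\tag{3}$$
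$$x_{ijkm}+x_{i'jkm'}\leqslant1,\qquad x_{ijkm}+x_{i'jmm'}\leqslant1\qquad(m'\neq m).\tag{4}$$

Let $(\mathrm{LP}^+)$ be (LP) together with every valid inequality of $P^{nq}$ whose $x$-variables all have the same origin, or all have the same destination. Such an inequality may contain any number of $y'$-variables.

All clique facets of $P^{nq}$ are included. Indeed, two $x$-variables conflict only if they share an origin or a destination. If two variables of a clique have different destinations, they share an origin, and every other $x$-variable of the clique must then have that origin too.

## 2. Rounding (LP)

Fix a feasible solution $(x,y)$ of (LP), for an instance of spread $\Delta$.

### 2.1. NESTED PARTITIONS OF THE HUBS

The following result of Fakcharoenphol et al. (2004) is needed. *Given a metric $c$ on $q$ points, one can sample in polynomial time an ultrametric $\hat c\geqslant c$ such that $\mathbf E\,\hat c_{km}\leqslant O(\log q)\,c_{km}$ for all $k,m$.* Hubs at distance zero are identified when it is applied.

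Choose the unit so that every positive $c_{km}$ lies in $[1,\Delta]$. Put $H=\lceil\log\Delta\rceil+1$, $r_0=0$, and $r_s=2^s$ for $1\leqslant s\leqslant H$. Round each positive value of $\hat c$ up to the next $r_s$, and truncate larger values at $r_H$. This preserves the ultrametric inequality and the bound $\hat c\geqslant c$, and at most doubles each value.

Let $\mathcal P_s$ be the partition of $M$ into the classes of the relation $\hat c_{km}\leqslant r_s$. Each partition refines the next, and $\mathcal P_H=\{M\}$. The parts of all these partitions are called *clusters*. For $0\leqslant t\leqslant\lceil\log q\rceil$, let $\mathcal Q_t$ be the family of clusters that are maximal among those with at most $2^t$ hubs. The members of $\mathcal Q_t$ are pairwise disjoint.

### 2.2. SAMPLING HUBS

For a family $\mathcal D$ of disjoint subsets of $M$, the procedure SAMPLE$(\mathcal D)$ does the following for each $D\in\mathcal D$ and each $l=0,\dots,\lceil\log 8q\rceil$. All coins are independent.

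1. Activate $(D,l)$ with probability $2^{-l}$.
2. If $(D,l)$ is active, make two passes through $D$. In each pass, open each $k\in D$ with probability $\min\{1,2^ly_k\}$.

LEMMA 1. *SAMPLE$(\mathcal D)$ opens hub $k$ with probability $O(\log q)\,y_k$. If $A,B\subseteq D\in\mathcal D$ satisfy $y(A),y(B)\geqslant a$, where $1/(8q)\leqslant a\leqslant1$, then with probability at least $a/6$ the coins of $D$ open a hub of $A$ and a hub of $B$.*

*Proof.* Each value of $l$ opens $k$ with probability at most $2y_k$, which gives the first claim.

For the second, take $l=\lceil\log(1/a)\rceil$, so that $a/2<2^{-l}\leqslant a$. If $(D,l)$ is active, the first pass misses $A$ with probability at most $\exp(-2^ly(A))\leqslant1/e$. Independently, the second pass misses $B$ with probability at most $1/e$. Finally, $(a/2)(1-1/e)^2\geqslant a/6$. □

Now fix $\hat c$ and a pair $(i,j)$. By (1), the numbers $x_{ijkm}$ form a probability distribution on routes. Let $\bar b,\bar c,\bar d$ be the means of $b_{ik},\hat c_{km},d_{mj}$ under this distribution, and put
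$$A=\{k:b_{ik}\leqslant4\bar b\},\qquad B=\{m:d_{mj}\leqslant4\bar d\},\qquad s^*=\max\{s:r_s\leqslant4\bar c\}.$$
The pair is *connected at level $s$* if some part of $\mathcal P_s$ contains an open hub of $A$ and an open hub of $B$. It then has a route of unit cost at most $4\bar b+r_s+4\bar d$.

LEMMA 2. *Each of the following fails with probability at most $e^{-1/48}$.*

(a) *For a given $s\geqslant s^*$, SAMPLE$(\mathcal P_s)$ connects $(i,j)$ at level $s$.*

(b) *Independent runs of SAMPLE$(\mathcal Q_t)$, one for each $t$, connect $(i,j)$ at level $s^*$.*

*Proof.* By three applications of Markov's inequality, the routes with $k\in A$, $m\in B$ and $\hat c_{km}\leqslant4\bar c$ have total mass at least $1/4$. If $s\geqslant s^*$, each of them lies inside one part of $\mathcal P_s$. Let $a(X)$ be the mass of those inside the part $X$. By (2),
$$y(A\cap X)\geqslant a(X),\qquad y(B\cap X)\geqslant a(X).$$
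Discard the parts with $a(X)<1/(8q)$. The remaining parts have $\sum_Xa(X)\geqslant1/8$.

In (a), different parts use different coins. By Lemma 1, the failure probability is at most $\prod_X(1-a(X)/6)\leqslant e^{-1/48}$.

In (b), take $s=s^*$. Associate with each remaining part $X$ the number $t=\lceil\log|X|\rceil$ and the member $D$ of $\mathcal Q_t$ that contains $X$. Since $|X|>2^{t-1}$ and $|D|\leqslant2^t$, two disjoint parts never receive the same pair $(t,D)$. Lemma 1, applied to $A\cap X$ and $B\cap X$ inside $D$, therefore gives independent events again, and the same bound follows. □

THEOREM 1. *Let the inter-hub costs be symmetric with spread $\Delta$, and put*
$$\beta=\log q\cdot\min\{\log(n\Delta),\ \log n\log q\}.$$
*A randomized polynomial-time algorithm turns any feasible solution $(x,y)$ of (LP) into a feasible integer solution in which*

(a) *each hub $k$ is open with probability $O(\beta)\,y_k$;*

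(b) *each pair $(i,j)$ has expected unit cost $O(\log q)\sum_{k,m}C_{ijkm}x_{ijkm}$.*

*In particular, a solution of expected cost $O(\beta)\,v(\mathrm{LP})\leqslant O(\log n\log^2q)\,v(\mathrm{LP})$ can be found in polynomial time.*

*Proof.* Sample $\hat c$, put $J=\lceil96\ln n\rceil$, and apply one of two schemes.

*Scheme I.* Repeat the experiment of Lemma 2(b) $J$ times. Call a pair *settled* if it is connected at its level $s^*$. Hub $k$ is opened with probability $O(\log n\log^2q)\,y_k$. A settled pair has a route with transfer cost at most $r_{s^*}\leqslant4\bar c$.

*Scheme II.* Run SAMPLE$(\mathcal P_s)$ 96 times for every $s$, and $J$ further times for $s=0$ and for $s=H$. Hub $k$ is opened with probability $O(\log q\log(n\Delta))\,y_k$.

A pair with $s^*=0$ is called settled if it is connected at level 0, and its transfer cost is then zero. A pair with $s^*\geqslant1$ is called settled if it is connected at some level $s\geqslant s^*$, and it uses the lowest such level. By Lemma 2(a), this level is $s^*+u$ with probability at most $e^{-2u}\leqslant4^{-u}$. The expected transfer cost incurred in this way is at most
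$$r_{s^*}\sum_{u\geqslant0}2^u4^{-u}\leqslant8\bar c.$$

In either scheme, a pair is unsettled with probability at most $e^{-J/48}\leqslant n^{-2}$. Each unsettled pair draws a route from its distribution $x_{ijkm}$ and opens the hubs of that route. The solution is now feasible. By (2), this last step opens $k$ with probability at most $n^2\cdot n^{-2}y_k=y_k$. Choosing the scheme with the smaller bound proves (a).

Given $\hat c$, the expected unit cost of $(i,j)$ is at most
$$4\bar b+8\bar c+4\bar d+n^{-2}\sum_{k,m}C_{ijkm}x_{ijkm}.$$
Averaging over $\hat c$ proves (b). □

## 3. Requests on a Forest

Both lower bounds use the same construction. Fix integers $1\leqslant g\leqslant h$. Take a forest of $2^{3h}$ complete binary trees of depth $g$, with roots at depth 0, and let $\mathcal L$ be its set of leaves.

A *type* is a pair of integers $(t,l)$ with $1\leqslant t\leqslant g$ and $2h<l\leqslant3h$. There are $gh$ types. Writing $R=2^l$, a random *frame* of type $(t,l)$ is obtained as follows.

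1. Draw $2^{l-t}$ distinct trees uniformly at random. Let $w_1,\dots,w_R$ be all their nodes of depth $t$.
2. For each $r$, draw two uniform leaves $\lambda_r,\lambda'_r$ below $w_r$. These $2R$ choices are independent.

Informally, a demand of type $(t,l)$ will be satisfied if, for some $r$, it finds a usable open hub at both $\lambda_r$ and $\lambda'_r$. Each hub there is usable with probability $2^{-l}$. The economical response is to open about $2^l$ hubs per leaf on a $2^{-t}$ fraction of the leaves of some trees. These patterns differ from type to type, which costs a factor $gh$. Satisfying all demands, rather than a constant fraction of them, costs a further factor $h$.

### 3.1. AN INEQUALITY OVER ALL TYPES

Let $\rho:\mathcal L\to[0,\infty)$. Write $\bar\rho$ for its mean, and $\bar\rho_\tau$ for its mean on the leaves of a tree $\tau$. Put
$$\theta_l(\lambda)=\min\{1,2^{-l}\rho(\lambda)\},$$
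and let $\theta_l(w)$ be the mean of $\theta_l$ on the leaves below a node $w$. Define
$$\sigma_{tl}(\tau)=\min\Big\{1,\ \sum_{w\in\tau,\ \mathrm{depth}(w)=t}\theta_l(w)^2\Big\}.$$

LEMMA 3. *For every tree $\tau$,*
$$\sum_{(t,l)}2^{l-t}\sigma_{tl}(\tau)\leqslant2000\,\bar\rho_\tau .$$

*Proof.* For $s\in\mathbb Z$, let $Z_s$ be the set of leaves of $\tau$ with $\rho(\lambda)>2^{s-1}$. Let $\mu_s$ be the fraction of the leaves of $\tau$ that lie in $Z_s$, and $z_s(w)$ the corresponding fraction below $w$. Summing a geometric series at each leaf gives
$$\sum_{s\in\mathbb Z}2^s\mu_s\leqslant4\bar\rho_\tau.\tag{5}$$

If $\rho(\lambda)>0$ and $a$ is the least nonnegative integer with $\lambda\in Z_{l-a}$, then $\theta_l(\lambda)\leqslant2^{-a}$. Hence $\theta_l(w)\leqslant\sum_{a\geqslant0}2^{-a}z_{l-a}(w)$. Put $\delta_a=2^{-3a/2}$. Since $\sum_{a\geqslant0}2^{-a/2}<4$, the Cauchy–Schwarz inequality gives
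$$\theta_l(w)^2\leqslant4\sum_{a\geqslant0}\delta_a\,z_{l-a}(w)^2.$$

The numbers $z_s(w)$ at depth $t$ lie in $[0,1]$ and add up to $2^t\mu_s$. Their squares therefore add up to at most $\min\{2^t\mu_s,\,4^t\mu_s^2\}$. As $\min\{1,\cdot\}$ is subadditive on nonnegative numbers,
$$2^{-t}\sigma_{tl}(\tau)\leqslant4\sum_{a\geqslant0}\min\big\{2^{-t},\ \delta_a\mu_{l-a},\ \delta_a2^t\mu_{l-a}^2\big\}.\tag{6}$$

Next, for $\delta,\mu\in[0,1]$,
$$\sum_{t\geqslant1}\min\{2^{-t},\ \delta\mu,\ \delta2^t\mu^2\}\leqslant9\,\delta^{3/4}\mu.\tag{7}$$
This is clear if $\mu=0$. Otherwise, the terms with $2^t\leqslant1/\mu$ contribute at most $2\delta\mu$, by the third entry of the minimum. Every other term is at most $(2^{-t})^{1/4}(\delta\mu)^{3/4}$, by the first two entries. These terms contribute at most $\delta^{3/4}\mu/(1-2^{-1/4})\leqslant7\delta^{3/4}\mu$. This proves (7).

Since $\delta_a^{3/4}=2^{-9a/8}$, inequalities (6), (7) and (5) give
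$$\sum_{(t,l)}2^{l-t}\sigma_{tl}(\tau)\leqslant36\sum_{a\geqslant0}2^{-a/8}\sum_l2^{l-a}\mu_{l-a}\leqslant36\cdot13\cdot4\,\bar\rho_\tau\leqslant2000\,\bar\rho_\tau.\qquad\square$$

Put $\kappa=1/8000$. For a random frame of type $(t,l)$, define
$$f_{tl}(\rho)=\mathbf E\prod_{r=1}^R\big(1-\theta_l(\lambda_r)\,\theta_l(\lambda'_r)\big).$$

LEMMA 4. *If $\bar\rho\leqslant\kappa gh^2$, then $f_{tl}(\rho)\geqslant2^{-h}$ for some type $(t,l)$.*

*Proof.* Average Lemma 3 over the trees. For one of the $gh$ types, the mean $\sigma$ of $\sigma_{tl}(\tau)$ over all trees satisfies $2^{l-t}\sigma\leqslant h/4$. Since $l-t>h$, also $\sigma\leqslant1/4$.

Given the trees of the frame, the leaves are independent. The conditional expectation of the product is thus
$$\prod_{r}\big(1-\theta_l(w_r)^2\big)\geqslant\prod_{\tau\text{ drawn}}\big(1-\sigma_{tl}(\tau)\big).$$
Draw the trees one at a time. At most half of the forest is drawn, because $l-t\leqslant3h-1$. So, whatever the earlier draws, the mean of $\sigma_{tl}$ on the remaining trees is at most $2\sigma$. Using $1-z\geqslant4^{-z}$ for $0\leqslant z\leqslant1/2$,
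$$f_{tl}(\rho)\geqslant(1-2\sigma)^{2^{l-t}}\geqslant4^{-h/2}=2^{-h}.\qquad\square$$

### 3.2. PLACING THE HUBS ON A LINE

A *request system* consists of $q_0$ hubs, each attached to a leaf, and $K\geqslant1$ requests. A *request* is a triple $(t,A,B)$, where $1\leqslant t\leqslant g$ and $A,B$ are sets of hubs. A route $(k,m)$ *serves* the request if $k\in A$, $m\in B$, and the leaves of $k$ and $m$ have the same ancestor at depth $t$. A set of hubs serves the request if it contains both hubs of such a route.

A *line instance of size $n$* is an instance with $q=n$ and unit fixed costs, in which the hubs are distinct points of the real line and $c_{km}$ is their distance.

LEMMA 5. *Let a request system and an integer $n\geqslant\max\{2^{3h},\,q_0+1,\,2K\}$ be given. In time polynomial in $n$, one can construct a line instance of size $n$ and spread at most $n^{12g}$, containing the hubs of the system, with the following properties.*

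(a) *Each request has its own origin and its own destination. Only these $K$ pairs have positive demand.*

(b) *The transportation cost $W_{ij}C_{ijkm}$ of such a pair is at most $1/n$ if $(k,m)$ serves its request, and at least $n$ otherwise.*

*Proof.* Attach $n-q_0$ further hubs, belonging to no request, to any leaf. Give each hub digits $z_0,\dots,z_{g+1}\in\{0,\dots,n-1\}$. The digit $z_0$ identifies its tree, the bits $z_1,\dots,z_g$ describe the path to its leaf, and $z_{g+1}$ identifies the hub. With $\Lambda=4n^3$, place the hub at
$$\sum_{s=0}^{g+1}z_s\Lambda^{g+1-s}.$$
These are distinct integers, and the spread is at most $\Lambda^{g+2}\leqslant n^{12g}$.

Two hubs with the same ancestor at depth $t$ agree in $z_0,\dots,z_t$, so their distance is at most $2n\Lambda^{g-t}$. Any other two hubs first differ in some position $s\leqslant t$. Their distance is at least
$$\Lambda^{g+1-s}-2n\Lambda^{g-s}\geqslant\Lambda^{g+1-t}/2.$$

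For a request $(t,A,B)$ with origin $i$ and destination $j$, put $W_{ij}=1/(2n^2\Lambda^{g-t})$. Put $b_{ik}=0$ for $k\in A$ and $d_{mj}=0$ for $m\in B$. All other access costs are $\Lambda^{g+1}$. A serving route then costs at most $1/n$, and any other route costs at least $\Lambda/(4n^2)=n$. □

Thus, if $p$ hubs serve all requests, then $\mathrm{OPT}\leqslant p+1$. If $G\leqslant n$ and no set of at most $G$ hubs serves all requests, then $\mathrm{OPT}\geqslant G$. The requests will be chosen by sampling.

LEMMA 6. *Suppose that every set of at most $G$ hubs fails to serve a random request with probability at least $4^{-h}$. Draw $K=4^h(q_0+2)$ independent requests. With probability at least $3/4$, no such set serves all of them.*

*Proof.* There are at most $2^{q_0}$ sets, and each serves all requests with probability at most $e^{-(q_0+2)}$. □

## 4. The Integrality Gap

THEOREM 2. *For all sufficiently large $n$ and all $\Delta\geqslant n^{12}$, there is a line instance of size $n$ and spread at most $\Delta$ with*
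$$\mathrm{OPT}/v(\mathrm{LP}^+)=\Omega\big(\log n\cdot\min\{\log\Delta,\log^2n\}\big).$$
*Consequently, over instances with at most $n$ points, at most $n$ hubs and symmetric inter-hub costs of spread at most $\Delta$, the worst-case gaps of both (LP) and $(\mathrm{LP}^+)$ are*
$$\Theta\big(\log n\cdot\min\{\log\Delta,\log^2n\}\big).$$

*Proof.* Put
$$h=\Big\lfloor\frac{\log n}{10}\Big\rfloor,\qquad g=\min\Big\{h,\Big\lfloor\frac{\log\Delta}{12\log n}\Big\rfloor\Big\},\qquad Q=2^{3h}.$$
Attach to each leaf $Q$ *entry* hubs and $Q$ *exit* hubs, so that $q_0\leqslant2^{7h+1}$.

To draw a request, choose a uniform type $(t,l)$ and a frame of that type. Independently for each $r$, let $A_r$ be a uniform set of $Q/R$ entry hubs at $\lambda_r$, and $B_r$ an independent uniform set of $Q/R$ exit hubs at $\lambda'_r$. The request is $(t,\bigcup_rA_r,\bigcup_rB_r)$. The nodes $w_r$ are distinct, so a set $S$ serves the request if and only if it meets both $A_r$ and $B_r$ for some $r$.

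*Integer solutions.* Put $G=\kappa gh^2|\mathcal L|$ and let $|S|\leqslant G$. Let $\rho(\lambda)$ be the number of hubs of $S$ at $\lambda$. Given the frame, the events that $S$ meets $A_r$ or $B_r$ are independent. Their probabilities are at most $\theta_l(\lambda_r)$ and $\theta_l(\lambda'_r)$, respectively. By Lemma 4, $S$ fails with probability at least $2^{-h}/(gh)$, which is at least $4^{-h}$ for $h\geqslant4$.

Fix $K$ requests for which the conclusion of Lemma 6 holds. For large $n$ we have $2K\leqslant2^{9h+3}\leqslant n$ and $G\leqslant n$. Lemma 5 gives a line instance of spread at most $n^{12g}\leqslant\Delta$ with $\mathrm{OPT}\geqslant G$.

*A fractional solution.* Put $y_k=1/Q$ for all entry and exit hubs. Choose one hub $o$ among those added in Lemma 5. Put $y_o=1$, and $y_k=0$ for the other added hubs.

For each request, match $A_r$ with $B_r$ for every $r$. This gives $Q$ serving routes with no hub in common, and each receives flow $1/Q$. For every pair $(i,j)$ of zero demand, put $x_{ijoo}=1$. Constraints (1) and (2) hold, and the cost is at most $2|\mathcal L|+2\leqslant3|\mathcal L|$.

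*The additional inequalities.* Fix an origin $i$, and let $x^{(i)}$ agree with $x$ on that origin and vanish elsewhere. For each destination $j$, draw a route from the distribution $x_{ijkm}$ and set its variable to 1. Set all other $x$-variables to 0. Set $y'_k=0$ for the hubs used and $y'_k=1$ for the others.

At most one of the drawn routes differs from $(o,o)$, and that route avoids $o$. Each constraint in (3) and (4) involves two different routes with a common hub. Hence the resulting binary vector lies in $P^{nq}$.

The expectation of this vector has $x$-part $x^{(i)}$, and its $y'$-part is at least $1-y$. A set packing polytope is closed under decreasing coordinates within the nonnegative orthant, so $(x^{(i)},1-y)\in P^{nq}$. Therefore $(x,1-y)$ satisfies every valid inequality whose $x$-variables have origin $i$. The same argument applies to destinations.

It follows that $\mathrm{OPT}/v(\mathrm{LP}^+)\geqslant\kappa gh^2/3$, which is the stated lower bound. The upper bound follows from Theorem 1 and $v(\mathrm{LP})\leqslant v(\mathrm{LP}^+)$. □

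By weak duality, the lower bound also applies to any Lagrangian bound obtained at the root node by keeping (1) and dualizing clique facets.

## 5. Hardness of Approximation

Some background on Label Cover is needed. An instance consists of a biregular bipartite graph $(U,V,E)$, label sets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

The following statement combines the PCP theorem (Arora et al., 1998) with parallel repetition (Raz, 1998). See Feige (1998) for the regular form.

THEOREM 3 (Arora et al., Raz). *For every integer $s\geqslant1$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(s)}$ into a Label Cover instance. Its value is 1 if the formula is satisfiable, and at most $2^{-s}$ otherwise.*

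### 5.1. THE REDUCTION

The random subsets of Section 4 are now produced by hashing labels. A satisfying labeling will play the part of the fractional solution. When no good labeling exists, the hash values seen by a small set of hubs are almost always independent, and Lemma 4 applies again.

THEOREM 4. *Let $h\geqslant30$ and $1\leqslant g\leqslant h$. Given a Label Cover instance, a randomized algorithm constructs an integer $p$ and a line instance of some size $n$ and spread at most $n^{12g}$. It runs in time polynomial in $2^h$ and the size of its input, and the following hold.*

(a) *If the value is 1, some $p$ hubs allow a total transportation cost of at most $1/2$. Hence $\mathrm{OPT}\leqslant2p$.*

(b) *If the value is at most $2^{-18h}$, then with probability at least $3/4$ every solution with at most $G=\kappa gh^2p/2$ open hubs has transportation cost at least $n$, and $\mathrm{OPT}\geqslant G$.*

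*Proof.* Attach to each leaf $\lambda$ the hubs $(\lambda,u,a)$, for $u\in U$ and $a\in\Sigma_U$. Put $p=|\mathcal L|\,|U|$, so that $q_0=p|\Sigma_U|$. A request is drawn as follows.

1. Choose a uniform type $(t,l)$ and a frame of that type.
2. Choose a uniform $v\in V$, and $2R$ independent uniform neighbors $u_1,u'_1,\dots,u_R,u'_R$ of $v$.
3. Choose a uniform function $\varphi:\Sigma_V\to\{1,\dots,R\}$.

The request is $(t,\bigcup_rA_r,\bigcup_rB_r)$, where
$$A_r=\{(\lambda_r,u_r,a):\varphi(\pi_{u_rv}(a))=r\},\qquad B_r=\{(\lambda'_r,u'_r,a):\varphi(\pi_{u'_rv}(a))=r\}.$$
As before, a set serves it if and only if it meets both $A_r$ and $B_r$ for some $r$. Draw $K=4^h(q_0+2)$ independent requests, and apply Lemma 5 with $n=2K$. The hypotheses of that lemma hold, and $G\leqslant n$.

For (a), take a labeling that satisfies all edges, with labels $a_u$ and $a_v$. Open the $p$ hubs $(\lambda,u,a_u)$. In any request, this set meets both $A_r$ and $B_r$ for $r=\varphi(a_v)$. The transportation cost is therefore at most $K/n=1/2$.

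For (b), fix a set $S$ of at most $G$ hubs of the system. By Lemma 6, it suffices to show that $S$ fails to serve a random request with probability at least $4^{-h}$.

Put $S(\lambda,u)=\{a:(\lambda,u,a)\in S\}$. Steps 1 and 2 select the $2R$ *lists* $S(\lambda_r,u_r)$ and $S(\lambda'_r,u'_r)$. Their *images* are the subsets of $\Sigma_V$ obtained by applying $\pi_{u_rv}$ and $\pi_{u'_rv}$, respectively. Call the outcome of these two steps *clean* if the $2R$ images are pairwise disjoint. Define
$$\alpha_r=\min\Big\{1,\frac{|S(\lambda_r,u_r)|}{R}\Big\},\qquad\alpha'_r=\min\Big\{1,\frac{|S(\lambda'_r,u'_r)|}{R}\Big\},\qquad Y=\prod_{r=1}^R(1-\alpha_r\alpha'_r).$$

The set $S$ meets $A_r$ exactly when $\varphi$ takes the value $r$ on the corresponding image. This has probability at most $\alpha_r$, and similarly for $B_r$. On a clean outcome these $2R$ events depend on disjoint sets of values of $\varphi$, so they are independent. Since $0\leqslant Y\leqslant1$,
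$$\Pr[S\text{ fails}]\geqslant\mathbf E\,Y-\Pr[\text{not clean}].\tag{8}$$

*The expectation of $Y$.* Let $\rho_v(\lambda)$ be the mean of $|S(\lambda,u)|$ over the neighbors $u$ of $v$. By biregularity, the mean of $\bar\rho_v$ over $v$ is $|S|/p\leqslant\kappa gh^2/2$. So at least half of the vertices $v$ have $\bar\rho_v\leqslant\kappa gh^2$.

Given $v$, the type and the frame, the $2R$ numbers $\alpha_r,\alpha'_r$ are independent. By concavity, the mean of $\alpha_r$ is at most $\min\{1,\rho_v(\lambda_r)/R\}$, and similarly for $\alpha'_r$. Hence $\mathbf E[Y\mid v,t,l]\geqslant f_{tl}(\rho_v)$. Lemma 4 now gives
$$\mathbf E\,Y\geqslant\frac12\cdot\frac1{gh}\cdot2^{-h}\geqslant\frac{2^{-h}}{2h^2}.\tag{9}$$

*Outcomes that are not clean.* Call a list *long* if it has more than $2^{5h}$ labels. For a fixed type, every leaf occurs in the frame $2R/|\mathcal L|$ times in expectation. Each $u_r$ and $u'_r$ is uniform on $U$ and independent of the frame. The expected total size of the lists is therefore
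$$2R|S|/p\leqslant2^{3h+1}h^3.$$
By Markov's inequality, some list is long with probability at most $2h^34^{-h}$.

Next fix the type, the frame and two of the $2R$ positions, with leaves $\lambda$ and $\lambda'$ (possibly equal). Let $\eta$ be the probability that neither of their lists is long and that their images intersect. This probability is taken over $v$ and two independent neighbors of $v$.

Consider the following random labeling. Each $u$ takes a uniform label from $S(\lambda,u)$. Independently, each $v$ chooses a uniform neighbor $u'$ and a uniform $a'\in S(\lambda',u')$, and takes the label $\pi_{u'v}(a')$. An arbitrary label is used whenever a list is empty. The expected fraction of satisfied edges is at least $\eta\,2^{-10h}$. Since the value is at most $2^{-18h}$, it follows that $\eta\leqslant2^{-8h}$.

There are at most $2R^2\leqslant2^{6h+1}$ pairs of positions. Thus
$$\Pr[\text{not clean}]\leqslant2h^34^{-h}+2\cdot4^{-h}\leqslant4h^34^{-h}.\tag{10}$$
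For $h\geqslant30$ we have $2^h\geqslant2h^2(4h^3+1)$. So (8), (9) and (10) give $\Pr[S\text{ fails}]\geqslant4^{-h}$, as required. □

### 5.2. CONSEQUENCES

An algorithm *estimates OPT within $\gamma$* if, with probability at least $2/3$, it returns a number between $\mathrm{OPT}/\gamma$ and OPT. A relaxation with gap $\gamma$ provides such an estimate. An approximation algorithm with expected ratio $\gamma$ provides one within $3\gamma$, by Markov's inequality and scaling.

The Projection Games Conjecture (Moshkovitz, 2015) is used only in part (b) below, in the following form: for some $\zeta>0$, it is NP-hard to distinguish Label Cover instances of size $\nu$ and value 1 from those of value at most $\nu^{-\zeta}$.

THEOREM 5. *Let $0<\varepsilon<1$, and consider line instances of size $n$.*

(a) *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,\nu})$, no randomized polynomial-time algorithm estimates OPT within $\log^{3-\varepsilon}n$. Under the same assumption, none estimates it within $\log^{2-\varepsilon}n$ on instances of spread at most $n^{12}$.*

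(b) *If the Projection Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, these factors can be replaced by $\kappa'\log^3n$ and $\kappa'\log^2n$, for some constant $\kappa'>0$.*

*Proof.* The two cases of Theorem 4 differ by a factor of at least $\kappa gh^2/4$. An estimate within a smaller factor distinguishes them with bounded error, after taking the median of several runs.

For (a), take a large formula of size $\nu$ and put $h=\lceil(\log\nu)^{3/\varepsilon}\rceil$. Apply Theorem 3 with $s=18h$, and then Theorem 4. The running time and the size $n$ are at most $\nu^{O(h)}$, which is quasi-polynomial. Moreover $\log n=O(h^{1+\varepsilon/3})$, and so
$$\log^{3-\varepsilon}n=o(h^3),\qquad\log^{2-\varepsilon}n=o(h^2).$$
Take $g=h$ for the first claim and $g=1$ for the second.

For (b), put $h=\lfloor(\zeta/18)\log\nu\rfloor$. The reduction is then polynomial, and $\log n=O(h)$. Again take $g=h$ or $g=1$. □

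In particular, the lower bounds of Theorem 5 apply to every relaxation whose value can be computed in polynomial time, whatever variables or cuts it uses.

In the *$p$-hub median problem*, there are no fixed costs and at most $p$ hubs may be opened.

COROLLARY 1. *For the $p$-hub median problem with symmetric inter-hub costs, a randomized polynomial-time algorithm opens $O(p\log n\log^2q)$ hubs in expectation, at an expected cost of $O(\log q)$ times the optimum with $p$ hubs. Under the assumption of Theorem 5(a), no polynomial-time algorithm that opens at most $p\log^{3-\varepsilon}n$ hubs comes within a factor $n$ of that optimum, even if $q=n$ and the hubs lie on a line.*

*Proof.* For the first claim, add $\sum_ky_k\leqslant p$ to (LP) and apply Theorem 1. For the second, use the instances in the proof of Theorem 5(a) with $g=h$. Such an algorithm would return a cost of at most $n/2$ in case (a) of Theorem 4, and at least $n$ in case (b). □

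### 5.3. THE ROLE OF SYMMETRY

Symmetry cannot be omitted from Theorem 1. The argument is the standard MinRep reduction (Kortsarz, 2001; see also Johnson et al., 2016), included here to check the triangle inequality.

PROPOSITION 1. *Under the assumption of Theorem 5(a), if $c$ satisfies the triangle inequality but may be asymmetric, OPT cannot be estimated in polynomial time within $2^{\log^{1-\varepsilon}(n+q)}$.*

*Proof.* Take a Label Cover instance of value 1 or at most $4^{-s}$, and put $\Gamma=2^s$. Create hubs $(u,a)$ for $a\in\Sigma_U$, with fixed cost $1/|U|$, and hubs $(v,a')$ for $a'\in\Sigma_V$, with fixed cost $1/|V|$.

Let $c$ vanish on the diagonal and from $(u,a)$ to $(v,\pi_{uv}(a))$ for each edge $uv$. Let it equal $\Gamma$ elsewhere. No two off-diagonal arcs of cost zero are consecutive, so the triangle inequality holds.

Put $N=U\cup V$, with $W_{uv}=1$ on edges and no other demand. Each point has access cost zero at its own hubs and $\Gamma$ at all others. If the value is 1, then $\mathrm{OPT}\leqslant2$.

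A solution of cost $\gamma<\Gamma$ opens a consistent pair of labels for every edge. By biregularity, the mean over edges of the number of open hubs at the two ends is at most $\gamma$. On at least half of the edges this number is at most $2\gamma$. Choosing an open label uniformly at each vertex therefore satisfies an expected fraction of at least $1/(2\gamma^2)$ of the edges. So $\mathrm{OPT}\geqslant2^s/\sqrt2$ when the value is at most $4^{-s}$.

Finally, apply Theorem 3 with parameter $2s$, where $s=\lceil(\log\nu)^{1/\varepsilon}\rceil$. Then $\log(n+q)=O(s^{1+\varepsilon})$, and hence $\log^{1-\varepsilon}(n+q)=o(s)$. □

## 6. Conclusions

A symmetric triangle inequality between hubs is enough to bring the four-index bound within a polylogarithmic factor of the optimum, whatever the access costs. With at most $n$ points and hubs, the worst-case factor is $\Theta(\log^3n)$. Neither the clique facets derived from tree-shaped routes nor placing the hubs on a line changes this order. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time method lowers the exponent.

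Two questions remain. One is whether the constant-factor optimality in Theorem 5(b) can be proved without the Projection Games Conjecture. The other is how much the tree constraints improve the bound when the access costs are also metric, as in the usual postal test data.
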